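# Which Outliers Can Mamba Remove In Context? A Zero-Sum Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Mamba can be trained to suppress additive outliers in its prompt, provided that they all lie in one half-space. We ask what the layer can do without this condition, and answer the question for every compact set of nonzero outliers. Let $\alpha$ bound the fraction of corrupted examples, and let $k$ be the smallest number of outliers, with repetition, that sum to zero. On long prompts of variable length, the optimal worst-case squared error of one Mamba layer lies between $(c\alpha)^{2k}$ and $(3\alpha)^{2k}$, where $c>0$ is an absolute constant. If no outliers sum to zero, the optimal error vanishes for every $\alpha<1$. The lower bound holds for any number of heads and arbitrarily large weights. It comes from an exact difference equation satisfied by every Mamba layer. By comparison, linear attention has error at least $\alpha^2/4$ for every outlier set, whereas two single-head Mamba layers reach vanishing error for every outlier set.

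## 1 Introduction

Mamba (Gu & Dao, 2023) processes a sequence through a recurrence whose gate decides how much of each token to store. This makes it a natural candidate for in-context learning (ICL) from corrupted prompts, and Park et al. (2024) observe that it performs well when most context examples are outliers.

Li et al. (2026) explain this behavior by writing one Mamba layer as linear attention multiplied by a nonlinear gate. They show that training closes the gate on examples carrying an additive outlier. Their guarantee extends to unseen outliers, but requires the coefficients of each test outlier along the training outliers to have a positive sum (their Theorem 2, Condition (a)). Geometrically, all outliers must lie on one side of a hyperplane through the origin. A corruption need not respect this condition. One might hope to compensate by adding heads, each with its own gate. This leads to the following questions.

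> *For which sets of outliers can one Mamba layer remove their influence on the prediction? When it cannot, how much influence remains? Can additional heads replace the half-space condition?*

### 1.1 Major Contributions

The answers depend on one integer, the length $k$ of the shortest sequence of outliers that sums to zero.

1. **The optimal error of one Mamba layer, for every outlier set.** We prove that the optimal squared error on long prompts is $(\Theta(\alpha))^{2k}$, with constants independent of the dimension, the outlier set and $k$. It is zero exactly when $k=\infty$. The lower bound applies to all widths and weights, and hence to every training algorithm.

2. **Separations from linear attention and from two layers.** Linear attention always suffers an error of order $\alpha^2$. Thus, for small $\alpha$, gating gives a strict advantage even when the outliers point in every direction. Two single-head Mamba layers remove the error entirely, which no single layer can do when $k<\infty$.

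3. **The mechanism that limits the gate.** Under the sigmoid gate, $k$ outliers that sum to zero interact in exactly the same way as $k$ clean examples. We express this as an identity that holds at finite prompt lengths, without any small-gate approximation.

### 1.2 Related Works

**Mamba and Outliers.** The closest work is Li et al. (2026), whose layer and additive outlier model we use. They give sufficient conditions under which a trained single head classifies correctly, and compare them with sufficient conditions for linear attention. Shandirasegaran et al. (2026) analyze how a single gate learns to filter irrelevant features. Le Mercier et al. (2026) demonstrate attacks that overwrite the state of pretrained Mamba models, and Anwar et al. (2024) study hijacking of in-context regression in Transformers. We know of no earlier matching bounds on Mamba's error in terms of the outlier set.

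**Limits of a Single Layer.** Many lower bounds for attention show that width, precision or head count must grow with the input length (Sanford et al., 2023; Hsu, 2026). Arda et al. (2026) prove regret floors and width separations for attention and state space models on routed regression tasks. Alexandr et al. (2026) derive polynomial relations among the coefficients of linear attention. Our obstruction is a *linear* relation among outputs, so it survives summation over heads.

**Mathematical Tools.** Our identity is a discrete analogue, for sigmoid gates, of the equations that Gelfand, Zelevinsky & Kapranov (1989) attach to affine relations among points. Our constructions extract constant terms from powers of an exponential sum, a classical device for Laurent polynomials (Duistermaat & van der Kallen, 1998). We also use the random-order integral of Owen (1972) and Maurey's sampling argument (Pisier, 1981).

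## 2 Problem Formulation

A prompt $P$ consists of examples $p_i=(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[l]$, followed by $p_{l+1}=p_{query}=(x_{query},0)$. With state matrix $-I$, the Mamba recurrence has the gated form derived by Li et al. (2026). We study a sum of $H$ such heads:

$$
F(\Psi;P)=\sum_{h=1}^H\sum_{i=1}^{l+1}G_{i,l+1}(w_h)\,y_i\,p_i^\top W_h\,p_{query},\qquad
G_{i,j}(w)=\sigma(w^\top p_i)\prod_{t=i+1}^{j}\bigl(1-\sigma(w^\top p_t)\bigr). \tag{1}
$$

Here $\sigma$ is the sigmoid, $y_{l+1}=0$, and $\Psi=\{w_h,W_h\}_{h\le H}$. The gate vectors $w_h\in\mathbb R^{d+1}$ and key-query matrices $W_h=W_{B,h}^\top W_{C,h}\in\mathbb R^{(d+1)\times(d+1)}$ are unrestricted. The case $H=1$ is the model of Li et al.

**ICL Error in the Presence of Outliers.** The model should predict $\theta$, the conditional mean of the query's label. For an integer $L\ge1$, define

$$
R_L(\Psi)=\max_{L\le l\le 2L}\ \sup_{\mathcal D}\ \mathbb E\bigl(F(\Psi;P)-\theta\bigr)^2,\qquad R_L^*=\inf_{H,\Psi}R_L(\Psi), \tag{2}
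$$

where $\mathcal D$ ranges over the prompt distributions of Definition 1 below. This is the worst-case excess squared loss. The parameters may depend on $L$, $\alpha$ and the outlier set, but one model must serve all lengths from $L$ to $2L$.

## 3 Main Theoretical Results

Section 3.1 summarizes the findings, and Section 3.2 defines the data. Section 3.3 gives the matching bounds, Section 3.4 compares architectures, and Section 3.5 describes the mechanism.

### 3.1 Main Theoretical Insights

**P1. Heads can cancel outliers that no single gate can suppress.** A signed combination of heads removes the effect of individual outliers, then of pairs, and so on up to groups of $k-1$.

**P2. Cancellation stops at order $k$.** An accurate predictor must normalize by the number of clean examples. A Mamba layer that does so necessarily responds to zero-sum groups of $k$ outliers. This leaves a root-mean-square error of order $\alpha^k$.

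**P3. Depth removes the obstruction.** One layer can compute the squared size of each outlier, and a second gate can act on that size regardless of direction.

### 3.2 Data and Tasks Modeling

Let $\mu_1,\dots,\mu_{M_1}$ be the relevant patterns and $\nu_1,\dots,\nu_{M_2}$ the irrelevant patterns. They are mutually orthogonal and have norm $\beta$. Let $\mathcal U\subset\mathbb R^d$ be the orthogonal complement of their span. The **outlier set** is a nonempty compact set $\mathcal V\subset\mathcal U\setminus\{0\}$, with magnitudes included in its elements. Fix $K\ge0$ and $\alpha\in(0,1)$.

**Definition 1** (Admissible prompts). Choose distinct $a,b\in[M_1]$, $\theta\in[-1,1]$ and $\alpha'\in[0,\alpha]$. A *clean input* is a vector $\mu_j+\kappa\nu_{j'}$ with $j\in\{a,b\}$ and $|\kappa|\le K$. Fix a query that is a clean input with $j=a$. The examples are i.i.d., as follows.

- With probability $1-\alpha'$, $x$ is drawn from an arbitrary law on clean inputs. Its label has conditional mean $\theta$ if $j=a$, and $-\theta$ if $j=b$.
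- With probability $\alpha'$, $x$ is a clean input plus some $v\in\mathcal V$. The clean input, $v$ and the label have an arbitrary joint law.

The tasks of Li et al. correspond to $\theta=\pm1$. Definition 1 also allows noisy clean labels and an unknown law of clean inputs.

**Definition 2** (Zero-sum length). Let

$$
k=k(\mathcal V)=\min\{j\ge1:\ v_1+\dots+v_j=0\text{ for some }v_1,\dots,v_j\in\mathcal V\}.
$$

Repetitions are allowed, and $\min\emptyset=\infty$. Since $0\notin\mathcal V$, we have $k\ge2$.

**Example 1.** Let $v\neq0$, and let $v_1^*,\dots,v_V^*$ be nonzero and orthogonal. Theorems 1 and 2 give the following rates as $\alpha\to0$.

| Outlier set | $k$ | Optimal error on long prompts |
|---|---|---|
| $\{v,-v\}$, or a centered sphere | $2$ | $\Theta(\alpha^4)$ |
| $\{2v,-3v\}$ | $5$ | $\Theta(\alpha^{10})$ |
| $\{v_1^*,\dots,v_V^*,-\sum_s v_s^*\}$ | $V+1$ | $\Theta(\alpha^{2V+2})$ |
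| $\{v,-\sqrt2\,v\}$ | $\infty$ | $0$ |
| Any set in an open half-space through $0$ | $\infty$ | $0$ |

### 3.3 The Optimal ICL Error of One-Layer Mamba

**Theorem 1** (Error Floor at Every Width). *There is an absolute constant $c>0$ such that the following hold whenever $k<\infty$, for all $\alpha$, $L$, $H$ and $\Psi$.*

*(i) $R_L(\Psi)\ge\max\{(c\alpha)^{2k},\,2/(9L)\}$.*

*(ii) Suppose that the last coordinate of every $w_h$ is zero, so that the gates do not read labels, and that $L\ge40k/\alpha$. Then the bound $(c\alpha)^{2k}$ holds even if (2) is restricted to $\theta=\pm1$.*

*(iii) If the values $y_ip_i^\top W_hp_{query}$ in (1) are replaced by arbitrary functions $\psi_h(p_i,p_{query})$, then $R_L\ge(c\alpha)^{4k}$.*

**Remark 1.** The floor is not statistical. Every corrupted example can be recognized from its input, and discarding these examples gives error $O(1/L)$ for fixed $\alpha$. Part (iii) shows that a floor remains even if the value map recognizes the outliers and assigns them value zero, because they still act on the gates. It also covers an arbitrary linear readout from all channels of the layer.

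We next show that the exponent in part (i) is attained.

**Theorem 2** (Matching Constructions).

*(i) If $k=\infty$, then $R_L^*\to0$ for every $\alpha<1$. If $k<\infty$, then*

$$
\limsup_{L\to\infty}R_L^*\le\min\Bigl\{(3\alpha)^{2k},\ \Bigl(\frac{1+\alpha}{2}\Bigr)^{2k-2}\Bigr\}.
$$

*(ii) Suppose that $\mathcal V$ is finite and $k<\infty$. For each $L\ge2$, there is a model with at most $\binom{|\mathcal V|+k-1}{k-1}$ heads such that, simultaneously for all $\alpha$,*

$$
R_L(\Psi)\le C_{\mathcal V}\Bigl(\alpha^{2k}+\frac{\log L}{L}\Bigr),
$$

*where $C_{\mathcal V}$ depends only on $\mathcal V$.*

*(iii) For every $\mathcal V$ and $\alpha<1$, there are models with a number of heads independent of $L$ such that $\Pr(\theta F\le0)=O(1/L)$. The bound is uniform over admissible prompts with $\theta=\pm1$ and $L\le l\le2L$.*

**Remark 2.** For a fixed finite $\mathcal V$ with $k<\infty$, the optimal error is therefore $\alpha^{2k}+1/L$, up to constants and a logarithm in the second term. Part (iii) explains why we use squared error. With enough heads, the *sign* of a noiseless label can be recovered without any half-space condition. Zero sums limit the accuracy of the predicted value, and hence of the predicted label probability $(1+F)/2$.

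The set $\{v,-\sqrt2v\}$ shows that vanishing error does not require a half-space. However, every such example is unstable. For $0<\delta<\min_{v\in\mathcal V}\|v\|$, let $\mathcal V_\delta$ be the closed $\delta$-neighborhood of $\mathcal V$ in $\mathcal U$.

**Corollary 1** (When the Half-Space Is Necessary). *The following are equivalent.*

*(a) There is $\xi\in\mathcal U$ with $\xi^\top v<0$ for all $v\in\mathcal V$.*

*(b) For some $\delta>0$ and every $\alpha<1$, the optimal single-head error on $\mathcal V_\delta$ tends to zero.*

*(c) For some $\delta>0$ and some $\alpha>0$, the optimal error on $\mathcal V_\delta$ with unrestricted width tends to zero.*

### 3.4 A Theoretical Comparison with Linear Attention and Two-Layer Mamba

**Theorem 3** (Linear Attention). *Every predictor of the form $F=\sum_{i\le l}\psi_{l,i}(p_i,p_{query})$ satisfies $R_L\ge\alpha^2/4$ for every $\mathcal V$, even if (2) is restricted to $\theta=\pm1$.*

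**Remark 3.** This class contains one-layer linear attention with any number of heads, any feature map and any normalization by the prompt length. Since $k\ge2$, the optimal long-prompt error of Mamba is always $O(\alpha^4)$. The two architectures are thus separated by a lower bound for one and an upper bound for the other.

To stack layers, we keep all output channels. A single-head layer whose channels share a gate maps $(p_i)$ to

$$
o_i=\sum_{j\le i}G_{j,i}(w)\,(p_j^\top Wp_i)\,p_j .
$$

A two-layer model applies (1), with $H=1$, to $(o_i)$. The last coordinate of $o_i$ takes the role of $y_i$.

**Theorem 4** (Two Layers). *For every $\mathcal V$ and $\alpha<1$, there are two-layer single-head Mamba models with $R_L\to0$.*

### 3.5 The Mechanism behind the Zero-Sum Law

Fix $v_1,\dots,v_k\in\mathcal V$ with sum zero, and take the query $(\mu_a,0)$. We write prompts as words over the alphabet $\mathcal A=\{+,-,1,\dots,k\}$, whose letters stand for the tokens

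$$
p(+)=(\mu_a,1),\qquad p(-)=(\mu_a,-1),\qquad p(j)=(\mu_a+v_j,1).
$$

The letters are regarded as distinct even when some $v_j$ coincide.

For $s,n\in\mathbb N^{\mathcal A}$, a word of length $|n|+|s|$ has *type* $(s,n)$ if its first $|n|$ letters have count vector $n$ and its last $|s|$ letters have count vector $s$. Let $\bar F(s,n)$ be the average output over words of this type. Define commuting operators

$$
T_uf(s,n)=f(s+e_u,n),\qquad \Delta_uf(s,n)=f(s,n+e_u)-f(s,n),
$$

and set

$$
\mathsf A=T_1\cdots T_k\,\Delta_+^k,\qquad \mathsf B=T_+^k\,\Delta_1\cdots\Delta_k .
$$

**Proposition 1** (Zero-Sum Identity). *Every model (1) satisfies $\mathsf A\bar F=\mathsf B\bar F$. With arbitrary values $\psi_h$, it satisfies $(\mathsf A-\mathsf B)^2\bar F=0$.*

**Remark 4.** The odds of a gate are exponential in the token, and its value is linear once the label is fixed. Thus the $k$ outliers have the same product of odds and the same sum of values as $k$ clean tokens. The ideal predictor is close to $(n_+-n_-)/(n_++n_-)$. It ignores the outlier counts, so $\mathsf B$ annihilates it. It is not polynomial in $n_+$, so $\mathsf A$ does not. Theorem 1 quantifies this conflict.

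**Remark 5.** Cancellation below order $k$ is already visible for $\mathcal V=\{v,-v\}$. Take three nearly closed gates that weight $v$, relative to a clean example, by $1$, $2$ and $1/2$. They weight $-v$ by $1$, $1/2$ and $2$. Combining the heads with coefficients $5,-2,-2$ gives total weight $1$ to a clean example and $0$ to either outlier. The remaining bias comes from the heads' different normalizations and is $O(\alpha^2)$.

## 4 Conclusion, Limitations, and Future Works

The shortest zero sum of the outliers determines how accurately one Mamba layer can predict from a corrupted prompt. Width cancels all effects of lower order, and a second layer removes the remainder.

Our upper bounds construct parameters and do not analyze training. Theorem 2(i) gives no bound on the required width. The lower bound uses the state matrix $-I$ and a linear readout, with no convolution, as in Li et al. (2026). It is a worst-case bound over clean input laws and a window of lengths, and its hard prompts contain only the query's relevant pattern. We do not claim it for a single known length or for exactly balanced classes. Open directions include other state matrices, the sharp exponent in Theorem 1(iii), and whether gradient descent finds the cancelling heads.

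# Appendix

## A Proof Sketch of Main Theorems

For Theorem 1, we place a uniform prior on the admissible letter frequencies. Small error forces $\bar F$ to be close to the posterior mean of $\theta$, on average over a large box of count vectors (Lemma 3). We then average Proposition 1 over this box (Lemma 4). A difference in a clean count costs a factor of order $k/L$, and a difference in an outlier count costs a factor of order $k/(\alpha L)$. Since the posterior mean violates the identity by about $k!/L^k$, the root-mean-square error is at least $(c\alpha)^k$.

For Theorem 2, a nearly closed gate computes a ratio of two moment generating functions (Lemma 1). Signed combinations of heads can evaluate this ratio at imaginary arguments (Lemma 2). Averaging over these arguments removes every product of outliers whose sum is nonzero.

## B Key Lemmas

### B.1 Lemmas for the upper bounds

Vectors and matrices on $\mathbb R^d$ are padded with zeros in the label coordinate. Put

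$$
\bar\mu=\beta^{-2}\sum_j\mu_j,\qquad W_\star=2\beta^{-4}\sum_j\mu_j\mu_j^\top-\bar\mu\bar\mu^\top .
$$

Every token satisfies $\bar\mu^\top p=1$. The score $p^\top W_\star p_{query}$ is $1$ for pattern $a$ and $-1$ for pattern $b$. Hence the *vote* $\zeta=y\,p^\top W_\star p_{query}\in\{\pm1\}$ has mean $\theta$ on clean examples.

Set $v=0$ on clean examples, and define

$$
Z(\xi)=\mathbb E\,e^{\xi^\top v},\qquad Y(\xi)=\mathbb E\,\zeta e^{\xi^\top v}.
$$

For $\epsilon>0$ and $\xi\in\mathcal U$, let $S_{\epsilon,\xi}$ be the output of the head with $w=(\log\epsilon)\bar\mu+\xi$ and $W=(1+\epsilon)W_\star$. Rescaling $W$ multiplies this output by any real number. Write $B_\xi=\max_{v\in\mathcal V}e^{|\xi^\top v|}$, so that $Z(\xi)\ge1/B_\xi$.

**Lemma 1.** *(i) Let $(\sigma_i,\phi_i)$ be i.i.d. with $0<\sigma_i\le\delta\le1$ and $|\phi_i|\le1$. Let $S_0=0$ and $S_i=(1-\sigma_i)S_{i-1}+\sigma_i\phi_i$. Then*

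$$
\mathbb ES_l=\frac{\mathbb E\sigma_1\phi_1}{\mathbb E\sigma_1}\bigl(1-(1-\mathbb E\sigma_1)^l\bigr),\qquad \operatorname{Var}S_l\le4\delta .
$$

*(ii) There is $C_\xi$, depending only on $B_\xi$, such that for all $\epsilon$, $l$ and admissible $\mathcal D$,*

$$
\mathbb E\Bigl|S_{\epsilon,\xi}-\frac{Y(\xi)}{Z(\xi)}\bigl(1-e^{-\epsilon lZ(\xi)}\bigr)\Bigr|^2\le C_\xi\,\epsilon .
$$

Let $\mathcal X$ be the Banach algebra of bounded complex functions of $(\mathcal D,\lambda)$, where $\mathcal D$ is admissible and $\lambda\in[1,2]$, with the supremum norm. Let $\mathcal S\subset\mathcal X$ be the closed complex span of the functions

$$
\Gamma_{\tau,\xi}=\frac{Y(\xi)}{Z(\xi)}\bigl(1-e^{-\tau\lambda Z(\xi)}\bigr),\qquad \tau>0,\ \xi\in\mathcal U .
$$

**Lemma 2.** *(i) Let $\Phi\in\mathcal S$ and $\eta>0$. There is a real function $\Phi'$ with $\|\Phi'-\operatorname{Re}\Phi\|\le\eta$ such that models with a number of heads independent of $L$ achieve*

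$$
\mathbb E\bigl(F-\Phi'(\mathcal D,l/L)\bigr)^2=O(1/L)
$$

*uniformly in $\mathcal D$ and $L\le l\le2L$. In particular, $\limsup_LR_L^*\le\|\Phi-\theta\|^2$.*

*(ii) For $\xi\in\mathcal U$ and $j\ge1$, we have $\lambda^jY(\mathrm i\xi)Z(\mathrm i\xi)^{j-1}\in\mathcal S$. If $\alpha<1/2$, then also $Y(\mathrm i\xi)/Z(\mathrm i\xi)\in\mathcal S$.*

### B.2 Lemmas for the lower bounds

We use the notation of Section 3.5. The letter $C\ge1$ denotes an absolute constant that may change from line to line. Assume $\alpha L\ge40k$, fix $r\in\{1,2\}$, and put $m=rk$. Define

$$
g_0=\Bigl\lfloor\frac{L}{40k}\Bigr\rfloor\ge\frac{L}{80k},\qquad g_1=\Bigl\lfloor\frac{\alpha L}{40k}\Bigr\rfloor\ge\frac{\alpha L}{80k},
$$

$$
s^{(i)}=ik\,e_++(r-i)(e_1+\dots+e_k),\qquad 0\le i\le r,
$$

$$
\mathcal B=\bigl\{n:\ \lceil L/2\rceil\le n_\pm\le\lceil L/2\rceil+3kg_0,\quad g_1\le n_j\le4g_1\text{ for }j\in[k]\bigr\}.
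$$

For $n\in\mathcal B$, the vector $N=s^{(i)}+n$ has total $l\le L+1+6kg_0+4kg_1+2k\le1.3L+1$. Since $L\ge40k\ge80$,

$$
L\le l,\qquad l+k+2\le2L,\qquad N_1+\dots+N_k+k\le4kg_1+3k\le\alpha L/2. \tag{3}
$$

Draw letter frequencies $f$ uniformly from

$$
\Omega=\{f\text{ a probability vector on }\mathcal A:\ f_1+\dots+f_k\le\alpha\},
$$

and then draw letters i.i.d. from $f$. Given $f$, this is an admissible prompt with $\theta=(f_+-f_-)/(f_++f_-)$. Let $\pi(s,n)$ be the probability that a word of length $|s|+|n|$ drawn in this way has type $(s,n)$.

**Lemma 3.** *For $n\in\mathcal B$ and $0\le i\le r$,*

$$
\pi(s^{(i)},n)\ge C^{-k}\,\alpha^{(r-i)k}\,L\,g_0^{-2}g_1^{-k}.
$$

**Lemma 4.** *Suppose that $(\mathsf A-\mathsf B)^r\bar F=0$. Suppose also that $\bar F(s^{(i)},n)=z_i(n)+\varepsilon_i(n)$ for $0\le i\le r$ and $n_\pm\ge1$, where:*

*(a) each $z_i$ depends only on $n_+$ and $n_-$;*

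*(b) $z_0(n)=1-\dfrac{2(n_-+\iota)}{n_++n_-+2\iota}$ for some $\iota\in\{0,1\}$;*

*(c) $\sum_{n\in\mathcal B}\pi(s^{(i)},n)\,\varepsilon_i(n)^2\le4LR$ for each $i$.*

*Then $R\ge(\alpha/C)^{2rk}$.*

## C Proof of Main Theorems

### C.1 Proof of Proposition 1

By linearity, it suffices to treat one head. The query's own term is constant and is annihilated by $\mathsf A$ and $\mathsf B$, so we omit it. For a letter $u$, put $\sigma_u=\sigma(w^\top p(u))$ and $q_u=1-\sigma_u$. Let $\phi_u$ be its value multiplied by $1-\sigma(w^\top p_{query})$. The output on a word is

$$
S(u_1\cdots u_l)=\sum_i\sigma_{u_i}\phi_{u_i}\prod_{j>i}q_{u_j}.
$$

Let $\bar S(n)$ be its average over words with counts $n$, and write $q^s=\prod_uq_u^{s_u}$. Splitting the word into its two parts gives

$$
\bar F(s,n)=\bar S(s)+q^s\bar S(n). \tag{4}
$$

Generate a uniformly random order by giving each token an independent uniform distance from the query in $[0,1]$. Given that one token has distance $t$, another token with letter $u'$ is closer with probability $t$. It therefore contributes the expected factor $1-t\sigma_{u'}$. Hence

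$$
\bar S(n)=\sum_{u:\,n_u>0}n_u\sigma_u\phi_u\int_0^1\prod_{u'}(1-t\sigma_{u'})^{n_{u'}-\mathbf 1[u'=u]}\,dt . \tag{5}
$$

Equivalently,

$$
\bar S(n)=\int_0^1\partial_\eta E_{t,\eta}(n)\big|_{\eta=0}\,\frac{dt}{t},\qquad E_{t,\eta}(n)=\prod_u\bigl(1-t\sigma_ue^{-\eta\phi_u}\bigr)^{n_u}.
$$

On the function $q^sE_{t,\eta}(n)$, the operator $T_u$ acts as multiplication by $q_u$, and $\Delta_u$ as multiplication by $-t\sigma_ue^{-\eta\phi_u}$. Since $\sigma_u/q_u=e^{w^\top p(u)}$ and $\sum_jp(j)=k\,p(+)$,

$$
q_1\cdots q_k\,\sigma_+^k=q_+^k\,\sigma_1\cdots\sigma_k=:Q.
$$

Thus $\mathsf A-\mathsf B$ acts on $q^sE_{t,\eta}(n)$ as multiplication by

$$
(-t)^kQ\,\bigl(e^{-\eta k\phi_+}-e^{-\eta(\phi_1+\dots+\phi_k)}\bigr).
$$

In model (1), the letters $+,1,\dots,k$ all have label $1$, so their values are linear in their tokens. Then $k\phi_+=\sum_j\phi_j$, and the multiplier is zero. For arbitrary values, the multiplier is $O(\eta)$. Its square is $O(\eta^2)$ and contributes nothing to the derivative at $\eta=0$. Finally, both operators annihilate the term $\bar S(s)$ in (4). ∎

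### C.2 Proof of Theorem 1

**Parts (i) and (iii).** Write $R=R_L(\Psi)$. First take $L$ examples with no outliers and a uniform prior on $f_+$. The Bayes squared error for a Bernoulli mean is $1/(6(L+2))$. Since $\theta=2f_+-1$,

$$
R\ge\frac{2}{3(L+2)}\ge\frac{2}{9L}.
$$

If $\alpha L<40k$, this gives $R\ge\alpha/(180k)\ge(\alpha/20)^{2k}$, which proves both parts. Assume from now on that $\alpha L\ge40k$.

Use the prior of Section B.2. Given a word with counts $N$, the posterior of $f$ is $\operatorname{Dirichlet}(N+\mathbf 1)$ conditioned on $\Omega$. Under a Dirichlet law, $f_+/(f_++f_-)$ is independent of $f_++f_-$. Conditioning on $\Omega$ therefore leaves its $\operatorname{Beta}(N_++1,N_-+1)$ law unchanged. The posterior mean of $\theta$ is

$$
\hat\theta(N)=1-\frac{2(N_-+1)}{N_++N_-+2}.
$$

Set $z_i(n)=\hat\theta(s^{(i)}+n)$ and $\varepsilon_i(n)=\bar F(s^{(i)},n)-z_i(n)$. Conditions (a) and (b) of Lemma 4 hold with $\iota=1$.

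For each $l\in[L,2L]$, orthogonality of conditional expectation and Jensen's inequality within each type give

$$
R\ge\mathbb E(F-\theta)^2\ge\mathbb E(F-\hat\theta)^2\ge\sum_{|n|=l-m}\pi(s^{(i)},n)\,\varepsilon_i(n)^2 .
$$

Summing over $l$ and using (3) proves condition (c). By Proposition 1, Lemma 4 applies with $r=1$ in part (i) and with $r=2$ in part (iii).

**Part (ii).** Let $R$ be the error restricted to $\theta=\pm1$, and take $r=1$. For a word or count vector, a superscript $+$ or $-$ means that every clean letter is replaced by that sign. Put $\gamma=n_-/(n_++n_-)$.

The gates do not read labels, so $\sigma_+=\sigma_-$ in every head. Formula (5) then gives

$$
\bar S(n)=(1-\gamma)\bar S(n^+)+\gamma\bar S(n^-).
$$

For $s=s^{(i)}$, define

$$
\varepsilon_i(n)=(1-\gamma)\bigl(\bar F(s^+,n^+)-1\bigr)+\gamma\bigl(\bar F(s^-,n^-)+1\bigr).
$$

We have $s^+=s$ and $q^{s^-}=q^s$. Applying (4) to each head $h$ yields

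$$
z_i(n):=\bar F(s,n)-\varepsilon_i(n)=1-2\gamma+\gamma\sum_h\bigl(\bar S_h(s)-\bar S_h(s^-)\bigr).
$$

This proves condition (a). The sum vanishes for $s=s^{(0)}$, which contains no clean letters, so (b) holds with $\iota=0$.

If a word $\omega$ is i.i.d. from $f\in\Omega$, then $\omega^\pm$ is admissible with $\theta=\pm1$. Conditionally on $\omega$ having type $(s,n)$, the word $\omega^\pm$ is uniform of type $(s^\pm,n^\pm)$. Jensen's inequality and summation over lengths give

$$
\sum_{n\in\mathcal B}\pi(s,n)\bigl(\bar F(s^\pm,n^\pm)\mp1\bigr)^2\le(L+1)R .
$$

The square of a convex combination of two numbers is at most the sum of their squares. Hence condition (c) holds, and Lemma 4 completes the proof. ∎

### C.3 Proof of Theorem 2

Put $\rho=\alpha/(1-\alpha)$ and $\rho'=\alpha'/(1-\alpha')\le\rho$. Let $X(\xi)$ and $X'(\xi)$ be the means of $e^{\xi^\top v}$ and $\zeta e^{\xi^\top v}$ under the law of a corrupted example. Then

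$$
Z=(1-\alpha')(1+\rho'X),\qquad Y=(1-\alpha')(\theta+\rho'X'). \tag{6}
$$

For $k<\infty$, a finite geometric expansion gives

$$
\frac YZ=\theta+\rho'(X'-\theta X)\sum_{j=0}^{k-2}(-\rho'X)^j+\frac{\rho'(X'-\theta X)(-\rho'X)^{k-1}}{1+\rho'X}. \tag{7}
$$

Call a product of $j$ factors from $\{X,X'\}$ a *$j$-product*. It is the expectation of a sign times $e^{\xi^\top(v_1+\dots+v_j)}$, where $v_1,\dots,v_j$ are independent outliers. The middle term of (7) contains only $j$-products with $1\le j<k$.

**Part (i).** Evaluate at $\mathrm i\xi$, and average over $\xi\sim\mathcal N(0,\Lambda^2I_{\mathcal U})$. The functions in Lemma 2(ii) are bounded and norm-continuous in $\xi$, so their averages belong to $\mathcal S$.

For $1\le j<k$, compactness gives

$$
d_j:=\min_{v_1,\dots,v_j\in\mathcal V}\|v_1+\dots+v_j\|>0.
$$

The average of a $j$-product has modulus at most $e^{-\Lambda^2d_j^2/2}$. It tends to zero uniformly in $\mathcal D$ as $\Lambda\to\infty$.

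Suppose that $k<\infty$ and $\alpha\le1/3$. At imaginary arguments, $|X|,|X'|\le1$. The last term of (7) therefore has modulus at most

$$
\frac{2\rho^k}{1-\rho}\le4(3\alpha/2)^k\le(3\alpha)^k .
$$

Letting $\Lambda\to\infty$ and applying Lemma 2(i) gives $\limsup_LR_L^*\le(3\alpha)^{2k}$. For $\alpha>1/3$, the predictor $F=0$ gives the same bound.

Now let $\alpha<1$ and $k\le\infty$ be arbitrary. Put $x=\lambda(1-\alpha')\in[1-\alpha,2]$. By (6), the Gaussian average of $\lambda^jY(\mathrm i\xi)Z(\mathrm i\xi)^{j-1}$ converges uniformly to $\theta x^j$ whenever $1\le j<k$. Therefore

$$
\theta x^j\in\mathcal S\qquad(1\le j<k). \tag{8}
$$

For each such $j$, the function $\theta\bigl(1-(1-x/2)^j\bigr)$ lies in $\mathcal S$. Its distance from $\theta$ is at most $((1+\alpha)/2)^j$. Apply Lemma 2(i) with $j=k-1$ if $k<\infty$, and let $j\to\infty$ otherwise.

**Part (ii).** Let $\Sigma$ be the set of sums of fewer than $k$ outliers, including the empty sum. Put $H=|\Sigma|\le\binom{|\mathcal V|+k-1}{k-1}$. The functions $\xi\mapsto e^{\xi^\top z}$, $z\in\Sigma$, are linearly independent. Hence there are $\xi_1,\dots,\xi_H\in\mathcal U$ for which the matrix $(e^{\xi_h^\top z})$ is invertible. Choose real $c_h$ with

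$$
\sum_hc_he^{\xi_h^\top z}=\mathbf 1[z=0]\qquad(z\in\Sigma).
$$

This combination preserves constants and annihilates all $j$-products with $1\le j<k$. Let $B=\max_hB_{\xi_h}$. Since $X(\xi_h)>0$, equation (7) gives

$$
\Bigl|\sum_hc_h\frac{Y(\xi_h)}{Z(\xi_h)}-\theta\Bigr|\le2(\rho B)^k\sum_h|c_h| .
$$

For $\alpha\le1/2$, this is $O_{\mathcal V}(\alpha^k)$. For $\alpha>1/2$, the left side is at most $1+\sum_h|c_h|$, which is also $O_{\mathcal V}(\alpha^k)$.

Take $F=\sum_hc_hS_{\epsilon,\xi_h}$ with $\epsilon=B(\log L)/L$. For $l\ge L$, we have $e^{-\epsilon lZ(\xi_h)}\le1/L$. Lemma 1(ii) and the triangle inequality in $L^2$ prove the claim.

**Part (iii).** Since $k\ge2$, (8) gives $\theta x\in\mathcal S$. Apply Lemma 2(i) with $\eta=(1-\alpha)/2$. When $\theta=\pm1$, we have $\theta\Phi'\ge(1-\alpha)/2$. Markov's inequality for $(F-\Phi')^2$ gives the result. ∎

### C.4 Proof of Corollary 1

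Assume (a). By compactness and rescaling, we may choose $\delta$ and $\xi$ with $\xi^\top v\le-1$ on $\mathcal V_\delta$. By (6),

$$
|Y(t\xi)/Z(t\xi)-\theta|\le2\rho e^{-t}\qquad(t>0).
$$

Lemma 1(ii), with $\epsilon=L^{-1/2}$, shows that the head $S_{\epsilon,t\xi}$ has limiting error at most $4\rho^2e^{-2t}$. Since $t$ is arbitrary, (b) follows. Clearly (b) implies (c).

If (a) fails, the separation theorem gives $0\in\operatorname{conv}\mathcal V$. Thus some probability law on $\mathcal V$ has mean zero. Put $D=\max_{v\in\mathcal V}\|v\|$, and draw $j=\lceil D^2/\delta^2\rceil$ independent points from this law. Their mean $\bar v$ satisfies $\mathbb E\|\bar v\|^2\le\delta^2$. For some realization, the points $v_i-\bar v$ therefore lie in $\mathcal V_\delta$ and sum to zero. So $k(\mathcal V_\delta)<\infty$ for every $\delta$, and Theorem 1 rules out (c). ∎

### C.5 Proof of Theorem 3

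For a fixed query and length, $\mathbb EF$ is affine in the law of an example. Let $m_\pm$ be its values when every example equals $(\mu_a,\pm1)$. Let $m'_\pm$ be its values after mixing each of these laws with weight $\alpha$ on the same corrupted example. Then

$$
m'_+-m'_-=(1-\alpha)(m_+-m_-).
$$

Both $m_\pm$ and $m'_\pm$ are within $\sqrt{R_L}$ of $\pm1$. Hence $2-2\sqrt{R_L}\le(1-\alpha)(2+2\sqrt{R_L})$, which gives $\sqrt{R_L}\ge\alpha/(2-\alpha)\ge\alpha/2$. ∎

### C.6 Proof of Theorem 4

Let $\Pi$ be the orthogonal projection onto $\mathcal U$. In the first layer, take $w=t\bar\mu$ and $W=\bar\mu\bar\mu^\top+\Pi$. As $t\to\infty$, we have $G_{i,i}\to1$ and $G_{j,i}\to0$ for $j<i$. Uniformly over prompts with $l\le2L$,

$$
o_i\to\chi_ip_i,\qquad \chi_i=1+\|v_i\|^2 .
$$

In the second layer, take $w=(\log\epsilon)\bar\mu$ and $W=(1+\epsilon)W_\star$, with $\epsilon=L^{-1/2}$. On the limiting inputs, its output follows the recursion of Lemma 1(i) with

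$$
\sigma_i=\frac{\epsilon^{\chi_i}}{1+\epsilon^{\chi_i}},\qquad \phi_i=\chi_i^2\zeta_i .
$$

Clean gates equal $\epsilon/(1+\epsilon)$, and corrupted gates are at most $\epsilon^{1+d_1^2}$, where $d_1=\min_{v\in\mathcal V}\|v\|>0$. The $\phi_i$ are bounded. After rescaling them, Lemma 1(i) gives variance $O(\epsilon)$ and mean

$$
\theta+O\bigl(\epsilon^{d_1^2}+e^{-(1-\alpha)\sqrt L/2}\bigr),
$$

with constants depending only on $\alpha$ and $\mathcal V$.

For each $L$, the second layer is uniformly continuous on bounded inputs. A finite $t$ therefore makes its output uniformly within $1/L$ of the limiting output. Thus $R_L\to0$. ∎

## D Proof of Supportive Lemmas

### D.1 Proof of Lemma 1

(i) Put $\bar\sigma=\mathbb E\sigma_1$. We have $\mathbb E[S_i\mid S_{i-1}]=(1-\bar\sigma)S_{i-1}+\mathbb E\sigma_1\phi_1$, which gives the mean. Since $|S_i|\le1$ and $S_i-S_{i-1}=\sigma_i(\phi_i-S_{i-1})$, the law of total variance gives

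$$
\operatorname{Var}S_i\le(1-\bar\sigma)^2\operatorname{Var}S_{i-1}+4\mathbb E\sigma_1^2\le(1-\bar\sigma)\operatorname{Var}S_{i-1}+4\delta\bar\sigma .
$$

The variance bound follows by induction.

(ii) The factor $1+\epsilon$ in $W$ cancels the query's forgetting factor. Hence $S_{\epsilon,\xi}$ follows the recursion in (i), with $\phi_i=\zeta_i$ and $\sigma_i=\sigma(\log\epsilon+\xi^\top v_i)$.

Both quantities being compared lie in $[-1,1]$, so we may assume that $\epsilon B_\xi$ is small. With constants depending only on $B_\xi$, we have $\sigma_i=\epsilon e^{\xi^\top v_i}(1+O(\epsilon))$. Consequently,

$$
\frac{\mathbb E\sigma_1\zeta_1}{\mathbb E\sigma_1}=\frac YZ+O(\epsilon),\qquad (1-\mathbb E\sigma_1)^l=e^{-\epsilon lZ(1+O(\epsilon))}=e^{-\epsilon lZ}+O(\epsilon).
$$

The last estimate is uniform in $l$ because $xe^{-x/2}$ is bounded on $[0,\infty)$. The variance is at most $4\epsilon B_\xi$. ∎

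### D.2 Proof of Lemma 2

(i) Approximate $\Phi$ by a finite combination of the $\Gamma_{\tau,\xi}$ and take real parts. This gives $\Phi'=\sum_hc_h\Gamma_{\tau_h,\xi_h}$ with real $c_h$. Take $F=\sum_hc_hS_{\tau_h/L,\,\xi_h}$ and apply Lemma 1(ii). Since $\theta$ is real and $\eta$ is arbitrary, the bound on $R_L^*$ follows.

(ii) Suppose that a holomorphic map from a connected open subset of $\mathbb C$ into $\mathcal X$ takes values in $\mathcal S$ on a real interval. Any bounded functional that annihilates $\mathcal S$ then annihilates the whole map, by the identity theorem. By Hahn–Banach, all values and derivatives of the map lie in $\mathcal S$.

Apply this first to the entire map $\tau\mapsto\Gamma_{\tau,\xi}$. Its Taylor coefficients show that $\lambda^jY(\xi)Z(\xi)^{j-1}\in\mathcal S$ for real $\xi$. Because $\mathcal V$ is bounded, $t\mapsto Y(t\xi)$ and $t\mapsto Z(t\xi)$ are entire maps into $\mathcal X$. Applying the same principle to $t\mapsto\lambda^jY(t\xi)Z(t\xi)^{j-1}$ and setting $t=\mathrm i$ proves the first claim.

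Letting $\tau\to\infty$ shows that $Y(\xi)/Z(\xi)\in\mathcal S$ for real $\xi$. For complex $t$,

$$
|Z(t\xi)|\ge1-\alpha-\alpha B_\xi^{|\operatorname{Re}t|}.
$$

If $\alpha<1/2$, the right side is bounded away from zero on a strip around the imaginary axis. The map $t\mapsto Y(t\xi)/Z(t\xi)$ is holomorphic on this strip, which contains both a real interval and $\mathrm i$. This proves the second claim. ∎

### D.3 Proof of Lemma 3

Write $s=s^{(i)}$, $N=s+n$, $l=|N|$ and $N!=\prod_uN_u!$. First use the uniform prior on the whole simplex. Under this prior, $f_1+\dots+f_k$ has law $\operatorname{Beta}(k,2)$, so $\Pr(\Omega)\le(k+1)\alpha^k$. A given word with counts $N$ has probability $(k+1)!\,N!/(l+k+1)!$.

Given that word, the posterior mean of $f_1+\dots+f_k$ is

$$
\frac{N_1+\dots+N_k+k}{l+k+2}\le\frac\alpha2
$$

by (3). By Markov's inequality, $\Omega$ has posterior probability at least $1/2$. Under the prior conditioned on $\Omega$, the word therefore has probability at least

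$$
\frac{k!\,N!}{2\alpha^k(l+k+1)!}.
$$

There are $\frac{m!}{s!}\frac{|n|!}{n!}$ words of type $(s,n)$. Also, $N!/n!\ge\prod_un_u^{s_u}$ and $(l+k+1)!/|n|!\le(2L)^{m+k+1}$. Thus

$$
\pi(s,n)\ge\frac{k!}{2\alpha^k(2L)^{k+1}}\cdot\frac{m!}{s!}\prod_u\Bigl(\frac{n_u}{2L}\Bigr)^{s_u}. \tag{9}
$$

Using $k!\ge(k/e)^k$ and the lower bounds on $g_0,g_1$, the first factor is at least $C^{-k}Lg_0^{-2}g_1^{-k}$.

For the rest, put $o=(r-i)k$. Then

$$
\frac{m!}{s!}=\frac{m!}{(ik)!\,((r-i)!)^k}\ge2^{-k}o!\ge2^{-k}(k/e)^o,\qquad
\prod_u\Bigl(\frac{n_u}{2L}\Bigr)^{s_u}\ge4^{-ik}\Bigl(\frac{\alpha}{160k}\Bigr)^o .
$$

Their product is at least $C^{-k}\alpha^o$. Substituting into (9) proves the lemma. ∎

### D.4 Proof of Lemma 4

Let $D_i=\Delta_+^{(r-i)k}(\Delta_1\cdots\Delta_k)^i$. Expand $(\mathsf A-\mathsf B)^r\bar F=0$ at $s=0$. By (a), $D_iz_i=0$ for $i\ge1$. Hence

$$
\Delta_+^mz_0=-\sum_{i=0}^r(-1)^i\binom riD_i\varepsilon_i . \tag{10}
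$$

With $x=n_++n_-+2\iota$, condition (b) gives

$$
(-1)^{m+1}\Delta_+^mz_0(n)=\frac{2(n_-+\iota)\,m!}{x(x+1)\cdots(x+m)}\ge\frac{m!}{2(2L)^m}\qquad(n\in\mathcal B), \tag{11}
$$

where we used $n_-\ge L/2$ and (3).

Let $g(u)=g_0$ for $u=\pm$, and $g(u)=g_1$ for $u\in[k]$. Define the averaging operators

$$
U_u\varphi(n)=\frac1{g(u)}\sum_{t=0}^{g(u)-1}\varphi(n+te_u).
$$

They satisfy

$$
U_u\Delta_u\varphi(n)=\frac{\varphi(n+g(u)e_u)-\varphi(n)}{g(u)}. \tag{12}
$$

Apply $U=U_+^{m+1}U_-\prod_{j=1}^kU_j^{r+1}$ to (10), and evaluate at the lowest corner $n^0$ of $\mathcal B$. On the left we obtain an average over points of $\mathcal B$. Its modulus is at least the right side of (11).

In $UD_i\varepsilon_i(n^0)$, pair each of the $m$ differences with one averaging operator and use (12). At least one averaging operator remains for every letter. The result is $g_0^{-(r-i)k}g_1^{-ik}$ times a signed sum of $2^m$ averages of $\varepsilon_i$. Each average is taken under a probability measure supported in $\mathcal B$ whose atoms are at most $g_0^{-2}g_1^{-k}$.

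By Cauchy–Schwarz, Lemma 3 and (c), each such average has modulus at most

$$
\Bigl(g_0^{-2}g_1^{-k}\sum_{n\in\mathcal B}\varepsilon_i(n)^2\Bigr)^{1/2}\le C^k\alpha^{-(r-i)k/2}\sqrt R .
$$

Using the lower bounds on $g_0,g_1$ and $m\le2k$, we conclude that

$$
\frac{m!}{2(2L)^m}\le\sum_{i=0}^r\binom ri\,2^m\Bigl(\frac{80k}{L}\Bigr)^m\alpha^{-ik}\,C^k\alpha^{-(r-i)k/2}\sqrt R\le C^k\Bigl(\frac kL\Bigr)^m\alpha^{-m}\sqrt R .
$$

Since $m!\ge(k/e)^m$, it follows that $\sqrt R\ge C^{-k}\alpha^m\ge(\alpha/C)^m$. ∎
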